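# Zero Secrecy Capacity and Superactivation for Bosonic Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidential communication is studied over bosonic Gaussian broadcast channels that need not be degraded. For coherent-state encoding, and assuming that the sender can displace every quadrature of the eavesdropper, we determine exactly when the secrecy capacity is zero. The criterion is one matrix inequality, which involves a weighted geometric mean of the legitimate receiver's complex covariance matrix and its conjugate. It is strictly weaker than reverse degradedness, and it is not preserved under parallel use. We exhibit networks of two beam splitters with thermal noise whose secrecy capacity is zero for all inputs, entangled or not. Next to a pure-loss broadcast channel of any transmissivity $0<\eta\le\frac12$, which also has zero secrecy capacity, they carry confidential messages at a positive rate using only coherent states. We also show that squeezed states achieve a positive rate on an open set of single-mode channels for which coherent states achieve none. Throughout, secrecy is required against the second receiver, not against the entire environment.

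## I. Introduction

The first question about a wiretap channel is whether it offers any secrecy without a key. Csiszár and Körner [2] answered it for classical channels: the secrecy capacity vanishes exactly when the eavesdropper is less noisy than the legitimate receiver. This order is preserved under products, so two useless classical channels remain useless together. For the scalar Gaussian channel, it amounts to comparing two signal-to-noise ratios.

Pereg, Ferrara, and Bloch [1] studied confidential messages, key assistance, and layered secrecy for bosonic broadcast channels with coherent-state encoding. For a single beam splitter, they found that the one-time pad is the only source of confidentiality when the transmissivity is below $\frac12$. Their layered network has two beam splitters with vacuum noise. In both models the receivers are ordered by degradation. The entropy conjecture behind their converse now follows from the entropy photon-number inequality [3].

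Suppose, however, that the two beam splitters are at different temperatures. One receiver may then collect more of the signal together with more of the noise, and neither output is a degraded version of the other. We ask: *when does confidentiality rely on the key alone, and does this property survive when channels are used side by side?*

For quantum channels, the less noisy order must be imposed at every blocklength [4], [5], and private information is non-additive even for classical inputs [6]. Superactivation of the private capacity was recently established in finite dimensions by Zhu and Wang [7] and by Uthirakalyani, Halder, and Elkouss [8]; see also [9] for separable inputs. The construction in [7] lets the environment simulate the transpose of the receiver's state. For Gaussian channels, superactivation is known for the quantum capacity [10]. We are not aware of an earlier example for the secrecy capacity of Gaussian channels, or of an exact zero-capacity criterion for them beyond the degraded case.

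In this paper, we assign to a Gaussian broadcast channel an interval $\Theta\subseteq[0,1]$ that is computed from its covariance matrices. The point $0$ represents reverse degradedness, and the point $1$ its transposed version. Assuming that the eavesdropper's gain matrix has full row rank, we prove that the coherent-state secrecy capacity is zero if and only if $\Theta$ is non-empty. Parallel use intersects the intervals. Under the same assumption, a pure-loss channel with $0<\eta\le\frac12$ therefore yields a positive rate together with *every* Gaussian broadcast channel that is not reversely degraded. Some of those channels have zero secrecy capacity even with arbitrary inputs.

We also obtain the coherent-state secrecy capacity of a class of non-degraded single-mode channels, and show that the restriction to coherent states can lose all of the secrecy.

## II. Definitions and Related Work

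### A. Notation and Gaussian States

Logarithms are natural, and $g(N)=(N+1)\log(N+1)-N\log N$. The logarithmic mean is $\Lambda(p,q)=\int_0^1p^\theta q^{1-\theta}d\theta$. Quadratures satisfy $[R_j,R_k]=i\Omega_{jk}$, and the vacuum has covariance $\frac12I$. A Gaussian state with covariance $V$ has the complex covariance $\Gamma=V+\frac i2\Omega\succeq0$. We write $\bar\Gamma$ for its entrywise conjugate.

The weighted geometric mean of positive definite matrices is
$$A\#_\theta B=A^{1/2}(A^{-1/2}BA^{-1/2})^\theta A^{1/2},\qquad 0\le\theta\le1 .$$
It extends to semidefinite matrices by adding $\varepsilon I$ and letting $\varepsilon\downarrow0$. It is monotone in both arguments, and it commutes with congruences and direct sums [11]. Define
$$G(\theta)=\Gamma\#_\theta\bar\Gamma .$$
By Williamson's theorem [12], there are an invertible matrix $S$ and thermal photon numbers $s_j\ge0$ such that, with $0^0=1$,
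$$G(\theta)=S^\dagger\Big[\bigoplus_j\operatorname{diag}\big((1+s_j)^{1-\theta}s_j^\theta,\ s_j^{1-\theta}(1+s_j)^\theta\big)\Big]S. \tag{1}$$
Note that $\overline{G(\theta)}=G(1-\theta)$.

### B. Gaussian Broadcast Channel

Let $\mathcal L_{A\to BE}$ be a Gaussian channel from Alice to Bob and Eve, with any finite number of modes. Alice's coherent states are labeled by their quadrature means $x\in\mathbb R^d$. Up to a fixed displacement, receiver $Y\in\{B,E\}$ obtains a Gaussian state $\rho_Y^x$ with mean $K_Yx$ and a complex covariance $\Gamma_Y$ that does not depend on $x$.

We call $\mathcal L$ *regular* if $K_E$ has full row rank, i.e., if Alice can displace every quadrature of Eve. We call it *reversely degraded* if some quantum channel maps Eve's output to Bob's output for every input.

The channel is *single-mode phase-insensitive* if a coherent state of amplitude $\alpha$ reaches $Y$ as a thermal state of $s_Y$ photons displaced by $\sqrt{t_Y}\,\alpha$, where $t_Y>0$. Such a channel is regular. We describe each of its receivers by two noise levels,
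$$u_Y=\frac{1+s_Y}{t_Y},\qquad v_Y=\frac{s_Y}{t_Y}.$$
The pure-loss channel $\mathcal L_\eta$ has $t_B=\eta$, $t_E=1-\eta$, and $s_B=s_E=0$.

### C. Confidential Coding with and without Key Assistance

Codes are as in [1], with local randomness allowed at the encoder. Both receivers decode a common message $M_0$ of rate $R_0$. Bob also decodes a confidential message $M_1$ of rate $R_1$, and he shares with Alice a key of rate $R_K$. The error probability and the leakage $I(M_1;E^n|M_0)$ must tend to zero. Every transmitted state has mean photon number at most $nN_A$, where $N_A>0$.

The secrecy capacity is the supremum of achievable $R_1$ for $R_0=R_K=0$. We denote it by $C_{\rm coh}(\mathcal L)$ when Alice sends coherent states, and by $C(\mathcal L)$ when she may send any state. Let $C_B$ be Bob's coherent-state capacity without secrecy, which is the supremum of $I(X;B)$ under the photon constraint [13]. In the single-mode phase-insensitive case, $C_B=g(t_BN_A+s_B)-g(s_B)$.

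### D. Related Work

We use the direct wiretap coding theorem [14], [15] in the following form. Let $U$ be a finite random variable, and let $X^n$ have mean photon number below $nN_A$. Suppose that each conditional law of $X^n$ given $U$ is finitely supported or bounded by a multiple of a Gaussian law. Then
$$C_{\rm coh}(\mathcal L)\ge\tfrac1n\big[I(U;B^n)-I(U;E^n)\big]. \tag{2}$$

The infinite output dimension causes no difficulty. All the output states involved satisfy $\operatorname{Tr}\sqrt\rho<\infty$, so typical projectors have finite rank and fail with exponentially small probability. A transmission that violates the photon constraint is exponentially unlikely as well, and is replaced by the vacuum. The packing and covering arguments thus give exponentially small error and trace distance. Continuity in the dimension of the message [16] then gives vanishing leakage.

Our proof compares channels through the Hessian of relative entropy, as in [17] for classical channels and [18] for quantum ones. Zhu and Wang [19] obtain such a comparison from a non-positive map between observables that preserves means and reduces variances, under every reference system. Their order tensorizes. We also use a non-positive map, but we bound Eve's second moments by an *interpolated* moment of Bob, and only on coherent states. The interpolation technique is that of Pusz–Woronowicz and Uhlmann [20]. Weighted geometric means also arise as the extremal objects of a different tensor-power problem in [21].

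## III. Main Results — Zero Secrecy Capacity

### A. General Gaussian Channels

Define
$$\Theta(\mathcal L)=\Big\{\theta\in[0,1]:\ K_B=TK_E\ \text{ and }\ T\Gamma_ET^{\mathsf T}\preceq\Gamma_B\#_\theta\bar\Gamma_B\ \text{ for some real }T\Big\}. \tag{3}$$
For a regular channel there is at most one such $T$.

We begin with the inequality behind all of our converse statements. For a probability measure $P$ on $(\mathbb R^d)^n$, let $\sigma_Y^P=\int\rho_Y^{x_1}\otimes\cdots\otimes\rho_Y^{x_n}\,dP$.

**Lemma 1.** If $\Theta(\mathcal L)\neq\emptyset$, then for every $n$ and all $P_0,P_1$,
$$D(\sigma_B^{P_1}\|\sigma_B^{P_0})\le D(\sigma_E^{P_1}\|\sigma_E^{P_0}).$$

The proof, in Appendix A, uses only the two families $\{\rho_B^x\}$ and $\{\rho_E^x\}$. It needs neither regularity nor a joint channel.

**Theorem 2.** For a regular Gaussian broadcast channel and any $N_A>0$, the following are equivalent.

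1. $C_{\rm coh}(\mathcal L)=0$.
2. $\Theta(\mathcal L)\ne\emptyset$.
3. $I(M;B^n)\le I(M;E^n)$ for every $n$ and every randomized encoding of a finite random variable $M$ into coherent states.

In this case, the key-assisted capacity region with coherent-state encoding is
$$\{(R_0,R_1):\ R_0+R_1\le C_B,\ \ R_1\le R_K\}. \tag{4}$$

Appendix B contains the proof.

**Remark 1.** At $\theta=0$, the inequality in (3) is the complete positivity condition [12] for the Gaussian channel with gain $T$ and added noise $V_B-TV_ET^{\mathsf T}$. That channel maps $\rho_E^x$ to $\rho_B^x$. Since a channel is determined by its action on coherent states, $0\in\Theta(\mathcal L)$ implies that $\mathcal L$ is reversely degraded. At $\theta=1$, the same holds with Bob's state transposed. The intermediate values do not assert that Eve can prepare either state.

### B. Lossy Bosonic Channels

**Corollary 3.** A single-mode phase-insensitive channel has $C_{\rm coh}=0$ if and only if
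$$u_E\le u_B\quad\text{and}\quad u_Ev_E\le u_Bv_B. \tag{5}$$

*Proof.* Here $T=\sqrt{t_B/t_E}\,I$, and the matrices in (3) commute. Hence $\theta\in\Theta$ if and only if
$$u_E\le u_B^{1-\theta}v_B^\theta\quad\text{and}\quad v_E\le u_B^\theta v_B^{1-\theta}. \tag{6}$$
These inequalities imply (5). Conversely, assume (5). If $v_E\le v_B$, take $\theta=0$. Otherwise $0<v_B<v_E<u_B$, and we choose $\theta$ for equality in the second part of (6). The first part then reads $u_E\le u_Bv_B/v_E$, which holds. ∎

By (6), $0\in\Theta$ if and only if $u_E\le u_B$ and $v_E\le v_B$. Thus Eve may be worse in the second noise level and still deny all secrecy.

Exchanging the receivers gives an exact positive capacity. Let
$$f(N)=g(t_BN+s_B)-g(t_EN+s_E).$$

**Theorem 4.** If a single-mode phase-insensitive channel satisfies $u_B\le u_E$ and $u_Bv_B\le u_Ev_E$, then $C_{\rm coh}=f(N_A)-f(0)$.

*Proof.* For achievability, apply (2) with $U=X$ to finite approximations of the Gaussian ensemble. The output entropies converge because the energy is bounded [16].

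For the converse, Lemma 1 holds with $B$ and $E$ exchanged, so $I(X^n;B^n|M_1)\ge I(X^n;E^n|M_1)$. By Fano's inequality and the secrecy requirement,
$$nR_1-o(n)\le I(M_1;B^n)-I(M_1;E^n)\le I(X^n;B^n)-I(X^n;E^n)=H(B^n)-H(E^n)-nf(0).$$
Let $\tau_B,\tau_E$ be the thermal outputs of the Gaussian ensemble with $N_A$ photons. Let $\bar N\le N_A$ be the mean photon number of the code per use. Since $\log\tau_Y$ is affine in the number operator,
$$H(B^n)-H(E^n)=nf(N_A)+nf'(N_A)(\bar N-N_A)-\big[D(\rho_{B^n}\|\tau_B^{\otimes n})-D(\rho_{E^n}\|\tau_E^{\otimes n})\big].$$
The bracket is non-negative by Lemma 1. For $N'<N''$, the difference $f(N'')-f(N')$ equals $I(U;B)-I(U;E)$ when a Gaussian $U$ of $N''-N'$ photons is sent with independent Gaussian noise of $N'$ photons. By the same lemma, $f'\ge0$. Hence $H(B^n)-H(E^n)\le nf(N_A)$. ∎

**Remark 2.** The isotropic Gaussian ensembles used in [1] do not detect the threshold (5). Their secrecy rates have the form $f(N'')-f(N')$ with $N'\le N''$, and
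$$f'(N)=\frac1{\Lambda(u_B+N,v_B+N)}-\frac1{\Lambda(u_E+N,v_E+N)}.$$
The logarithmic mean is superadditive and lies between the geometric and arithmetic means. So $f'\le0$ whenever $\frac12(u_E+v_E)\le\Lambda(u_B,v_B)$. This is compatible with $u_Ev_E>u_Bv_B$, in which case the capacity is positive.

## IV. Main Results — Superactivation

For regular channels, the matrices of a product channel are direct sums. Hence
$$\Theta(\mathcal L_1\otimes\mathcal L_2)=\Theta(\mathcal L_1)\cap\Theta(\mathcal L_2). \tag{7}$$
Each factor may admit a weight $\theta$ while no weight suits both.

**Theorem 5.** Let $0<\eta\le\frac12$ and $N_A>0$.

1. Let $\mathcal L$ be a regular Gaussian broadcast channel. If $\mathcal L$ is reversely degraded, then $C(\mathcal L\otimes\mathcal L_\eta)=0$. Otherwise, $C_{\rm coh}(\mathcal L\otimes\mathcal L_\eta)>0$.
2. Let $\mathcal L$ be single-mode phase-insensitive, with
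$$v_E>v_B>1\quad\text{and}\quad(u_E-1)(v_E-1)\le(u_B-1)(v_B-1). \tag{8}$$
Then
$$C(\mathcal L)=C(\mathcal L_\eta)=0,\qquad C_{\rm coh}(\mathcal L\otimes\mathcal L_\eta)>0 .$$

*Proof.* For $\mathcal L_\eta$ we have $v_B=v_E=0$ and $0<u_E\le u_B$, so (6) gives $\Theta(\mathcal L_\eta)=\{0\}$. In particular, $\mathcal L_\eta$ is reversely degraded. Reversely degraded channels and their products have $C=0$, by data processing. If $\mathcal L$ is not reversely degraded, then $0\notin\Theta(\mathcal L)$ by Remark 1. The intersection in (7) is then empty, and Theorem 2 gives a positive rate. This proves the first part.

In the second part, $v_E>v_B$ gives $0\notin\Theta(\mathcal L)$, so the joint rate is positive by the same argument. It remains to show that $C(\mathcal L)=0$.

Since $s_Y\ge t_Y$, the marginal channel to $Y$ can be implemented in two steps. First, perform a heterodyne measurement, with outcome $\alpha$. Then prepare a thermal state of $s_Y-t_Y$ photons displaced by $\sqrt{t_Y}\,\alpha$. The first step is the same for both receivers, and the second has noise levels $(u_Y-1,v_Y-1)$.

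By (8), these levels satisfy (5). The first inequality in (5) follows from the product inequality, because $v_E-1>v_B-1>0$. So Lemma 1 applies to the two families of prepared states. An arbitrary $n$-mode input affects either marginal output only through the law of the $n$ heterodyne outcomes. Therefore $I(M;B^n)\le I(M;E^n)$ for every encoding, and $C(\mathcal L)=0$. ∎

**Example.** Take the two-beam-splitter network of [1, Sec. V], but with thermal noise modes of $N_1$ and $N_2$ photons. Bob receives the first output, Eve receives the output of Eve 1, and the third output is lost. Then
$$t_B=\eta_1,\quad s_B=(1-\eta_1)N_1,\quad t_E=\eta_2(1-\eta_1),\quad s_E=\eta_1\eta_2N_1+(1-\eta_2)N_2 .$$
Choose $\eta_1=\frac14$, $\eta_2=\frac23$, and $N_1=1$. We get $(u_B,v_B)=(7,3)$, $v_E=(1+2N_2)/3$, and $u_E=v_E+2$.

- The channel is reversely degraded if and only if $N_2\le4$.
- For $4<N_2\le(3\sqrt{13}-1)/2\approx4.91$, it has zero secrecy capacity for all inputs, and every $\mathcal L_\eta$ with $0<\eta\le\frac12$ superactivates it.
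- Its coherent-state secrecy capacity is zero if and only if $N_2\le(3\sqrt{22}-4)/2\approx5.04$.
- For $N_2=5.06$, the capacity is positive, although all the Gaussian ensembles of Remark 2 fail.

**Remark 3.** The set $\Theta$ is an interval. By (1), the condition in (3) has the form $A\preceq\operatorname{diag}(D_k(\theta))$ for a fixed $A\succeq0$. This is equivalent to $\sum_k|(A^{1/2}w)_k|^2/D_k(\theta)\le\|w\|^2$ for all $w$, with $0/0=0$, and each $1/D_k$ is convex. Finitely many intervals that meet pairwise have a common point. Hence, if a finite bank of regular channels has $C_{\rm coh}>0$, then some one or two of them already do.

## V. Main Results — Squeezed States

**Theorem 6.** Fix $N_A>0$ and single-mode phase-insensitive parameters with $u_E<u_B$ and $u_Ev_E=u_Bv_B>0$. Displaced squeezed states achieve a positive secrecy rate for all channels in a neighborhood of these parameters. In particular, $C>0=C_{\rm coh}$ on a non-empty open set of channels.

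*Proof.* Let Alice displace a squeezed vacuum of covariance $\frac12\operatorname{diag}(e^{2r},e^{-2r})$, where $\sinh^2r<N_A$. The outputs are again displaced Gaussian states, so the achievability proof of Theorem 2 applies. It suffices to show that the corresponding set $\Theta$ is empty.

Put $m_Y=\frac12(u_Y+v_Y)$ and $h_Y=\frac12(u_Y-v_Y)$. Then $\Gamma_Y/t_Y=W_Y+ih_Y\Omega$, where
$$W_Y=m_YI+\tfrac12\operatorname{diag}(e^{2r}-1,\ e^{-2r}-1).$$
Suppose that $\theta\in\Theta$. Then $\Gamma_E/t_E\preceq G_B(\theta)/t_B$, and by conjugation $\bar\Gamma_E/t_E\preceq G_B(1-\theta)/t_B$. Taking the geometric mean of the two inequalities and using (1), we obtain
$$G_E(\tfrac12)/t_E\preceq G_B(\tfrac12)/t_B. \tag{9}$$
By (1), $G_Y(\frac12)/t_Y=W_Y\sqrt{1-h_Y^2/\det W_Y}$. Since $\det W_Y=m_Y^2+O(r^2)$, the upper-left entry of this matrix is
$$\sqrt{u_Yv_Y}\,(1+r/m_Y)+O(r^2).$$
The assumptions give $m_E<m_B$. So (9) is strictly violated for small $r>0$, and it remains violated for nearby parameters. The nearby parameters with $u_Ev_E<u_Bv_B$ have $C_{\rm coh}=0$ by Corollary 3. ∎

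In the example, this happens for $N_2$ just below $(3\sqrt{22}-4)/2$.

## VI. Discussion

### A. The Role of Non-Commutativity

For a classical Gaussian receiver, $\Gamma=\bar\Gamma$. The weight $\theta$ then disappears from (3), and the criterion reduces to degradedness. A quantum receiver has a continuum of covariance matrices $G(\theta)$, and it is enough for Eve to beat one of them. She must, however, beat the same one on every channel in use. This is why mixtures of coherent states suffice for superactivation.

### B. Limitations

We prove that the rates in Theorems 5 and 6 are positive, but give no numerical lower bound; they may be very small. For arbitrary inputs, the exact zero-capacity threshold of a single channel remains open. In the example it lies in $[4.90,\,5.04)$. The necessity of $\Theta\neq\emptyset$ is proved only for regular channels. This excludes an eavesdropper who holds the purification of the thermal noise, so we make no claim about the private capacity against the entire environment.

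## Appendix A: Proof of Lemma 1

### Useful Facts

Let $\rho$ have eigenvalues $p_i$, and take matrix elements in its eigenbasis. For bounded $Z$, and with $\rho^0=I$, define
$$Q_\rho^\theta(Z)=\operatorname{Tr}(\rho^{1-\theta}Z^\dagger\rho^\theta Z)=\sum_{i,j}|Z_{ij}|^2p_i^\theta p_j^{1-\theta},\qquad Q_\rho=\int_0^1Q^\theta_\rho\,d\theta .$$
The Bogoliubov–Kubo–Mori metric of a trace-class operator $\delta$ is
$$J_\rho(\delta)=\sup_Z\big\{2\operatorname{Re}\operatorname{Tr}(Z^\dagger\delta)-Q_\rho(Z)\big\}=\sum_{i,j}\frac{|\delta_{ij}|^2}{\Lambda(p_i,p_j)} . \tag{10}$$

**(F1)** $Q_\rho^\theta(Z)$ is concave in $\rho$, by Lieb's theorem [22]. It is also monotone and homogeneous in $\rho$, so $\sigma\succeq c\rho$ implies $J_\sigma\le J_\rho/c$.

**(F2)** For states $\sigma_0,\sigma_1$ and $\sigma_y=(1-y)\sigma_0+y\sigma_1$,
$$D(\sigma_1\|\sigma_0)=\int_0^1(1-y)\,J_{\sigma_y}(\sigma_1-\sigma_0)\,dy .$$
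In finite dimensions this is Taylor's formula [18], and both sides are infinite if the support condition fails. In general, apply the channels $\sigma\mapsto\Pi\sigma\Pi\oplus\operatorname{Tr}[(I-\Pi)\sigma]$ for finite-rank projectors $\Pi\uparrow I$. Both $D$ and $J$ are monotone under channels and lower semicontinuous, so the formula follows by monotone convergence.

**(F3)** Call a finite linear combination of displacement operators a *Weyl polynomial*. These form an irreducible $*$-algebra. By Kaplansky's theorem, every bounded operator is a strong-$*$ limit of a bounded net of them. Since $Q^\theta_\rho(Z)\le\operatorname{Tr}\rho(Z^\dagger Z+ZZ^\dagger)$, the suprema and infima over bounded operators in this paper may be restricted to Weyl polynomials.

**(F4)** For $a,b\in[0,1]$ and $0<y<1$,
$$Q_\rho^{(1-y)a+yb}(Z)=\frac{\sin\pi y}{\pi}\int_0^\infty\inf_W\big[\lambda Q_\rho^a(W)+Q_\rho^b(Z-W)\big]\lambda^{y-2}\,d\lambda .$$
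This holds entry by entry. Indeed, $\min_w[\lambda A|w|^2+B|z-w|^2]=\frac{\lambda AB}{\lambda A+B}|z|^2$, and $\int_0^\infty\frac{AB\lambda^{y-1}}{\lambda A+B}d\lambda=\frac{\pi}{\sin\pi y}A^{1-y}B^y$.

**Lemma 7.** Let $\rho$ be Gaussian with mean $\mu$ and covariance $V$. For real $\xi$, put $e(\xi)=\exp(i\xi^{\mathsf T}R+\frac12\xi^{\mathsf T}V\xi)$. Then $\operatorname{Tr}\rho\,e(\xi)=e^{i\xi^{\mathsf T}\mu}$, and for $\theta\in[0,1]$,
$$\operatorname{Tr}\big(\rho^{1-\theta}e(\xi)^\dagger\rho^\theta e(\zeta)\big)=\exp\big(i(\zeta-\xi)^{\mathsf T}\mu+\xi^{\mathsf T}G(\theta)\zeta\big). \tag{11}$$

*Proof.* The first formula is the Gaussian characteristic function. For the second, a Gaussian unitary reduces the claim to one thermal mode $\tau$ with $s$ photons.

Let $s>0$ and $q=s/(1+s)$. The displacement operators satisfy $\tau^{iy}\hat D(\beta)\tau^{-iy}=\hat D(q^{iy}\beta)$. Thus, for $\theta=iy$,
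$$\operatorname{Tr}\big(\tau^{1-\theta}\hat D(\alpha)^\dagger\tau^\theta\hat D(\beta)\big)=\exp\Big(-(s+\tfrac12)(|\alpha|^2+|\beta|^2)+(1+s)q^\theta\bar\alpha\beta+sq^{-\theta}\alpha\bar\beta\Big).$$
Both sides are analytic for $0<\operatorname{Re}\theta<1$ and continuous up to the boundary. So the identity holds for $\theta\in[0,1]$, where it is (11) by (1). For $s=0$, (11) is a direct evaluation in the vacuum. ∎

### Comparison of the Receivers

Fix $\theta\in\Theta$ and the corresponding $T$. Condition (3) holds with the same $\theta$ for $n$ copies, so we may take $n=1$. To a Weyl polynomial $Z=\sum_kc_ke_B(\xi_k)$ of Bob, associate the Weyl polynomial
$$Z'=\sum_kc_k\,e_E(T^{\mathsf T}\xi_k)$$
of Eve. The map $Z\mapsto Z'$ is linear. Since $K_B=TK_E$,
$$\operatorname{Tr}(\rho_E^xZ')=\operatorname{Tr}(\rho_B^xZ)\quad\text{for all }x. \tag{12}$$

*Step 1: coherent states.* By (3), the matrices $A_{kl}=\xi_k^{\mathsf T}T\Gamma_ET^{\mathsf T}\xi_l$ and $A'_{kl}=\xi_k^{\mathsf T}G_B(\theta)\xi_l$ satisfy $0\preceq A\preceq A'$. By the Schur product theorem, their entrywise exponentials are ordered in the same way. The phase factors in (11) are equal for the two receivers. Hence
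$$Q^0_{\rho_E^x}(Z')\le Q^\theta_{\rho_B^x}(Z),\qquad Q^1_{\rho_E^x}(Z')\le Q^{1-\theta}_{\rho_B^x}(Z), \tag{13}$$
where the second inequality uses the complex conjugate of (3).

*Step 2: mixtures.* The left-hand sides of (13) are linear in the state, and the right-hand sides are concave by (F1). So (13) also holds with $\sigma_Y=\sigma_Y^P$ in place of $\rho_Y^x$, for every $P$.

*Step 3: interpolation.* For every Weyl polynomial $W$ and every $\lambda>0$,
$$\lambda Q^0_{\sigma_E}(W')+Q^1_{\sigma_E}(Z'-W')\le\lambda Q^\theta_{\sigma_B}(W)+Q^{1-\theta}_{\sigma_B}(Z-W).$$
By (F3) and (F4),
$$Q^y_{\sigma_E}(Z')\le Q^{\theta+y(1-2\theta)}_{\sigma_B}(Z),\qquad 0<y<1 .$$
The function $y\mapsto Q^y_{\sigma_B}(Z)$ is convex. Its average over the interval between $\theta$ and $1-\theta$ is therefore at most its average over $[0,1]$. Integrating in $y$, we get
$$Q_{\sigma_E}(Z')\le Q_{\sigma_B}(Z). \tag{14}$$

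*Step 4: relative entropy.* Let $\delta_Y=\sigma_Y^{P_1}-\sigma_Y^{P_0}$. By (12), $\operatorname{Tr}(Z^\dagger\delta_B)=\operatorname{Tr}(Z'^\dagger\delta_E)$. Together with (10), (14), and (F3), this gives $J_{\sigma_B^P}(\delta_B)\le J_{\sigma_E^P}(\delta_E)$ for every $P$. Take $P=(1-y)P_0+yP_1$ and integrate by (F2). ∎

## Appendix B: Proof of Theorem 2

### A. Achievability Proof

We show that $\Theta=\emptyset$ implies $C_{\rm coh}>0$. The message is hidden in a small perturbation of a Gaussian input law, spread over many channel uses.

*Background.* Let $X\sim\mathcal N(0,\varepsilon I_d)$. Let Bob add Gaussian noise of covariance $\varepsilon I$ to his output; a rate achieved in this way is achievable for the original channel. In this subsection, $\rho_B^x$ includes that noise. The average outputs $\rho_Y$ are Gaussian, with
$$\Gamma_B^\varepsilon=\Gamma_B+\varepsilon K_BK_B^{\mathsf T}+\varepsilon I,\qquad\Gamma_E^\varepsilon=\Gamma_E+\varepsilon K_EK_E^{\mathsf T}.$$
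Both matrices are positive definite, the second by regularity. So both states are faithful. Define
$$F_Y(\theta)=K_Y^{\mathsf T}\big(\Gamma_Y^\varepsilon\#_\theta\bar\Gamma_Y^\varepsilon\big)^{-1}K_Y .$$
By (1), $F_Y$ is smooth and matrix convex in $\theta$.

We claim that for all sufficiently small $\varepsilon$,
$$F_B(\theta)\not\preceq F_E(0)\quad\text{for every }\theta\in[0,1]. \tag{15}$$
Otherwise, $F_B(\theta_k)\preceq F_E(0)$ along sequences $\varepsilon_k\to0$ and $\theta_k\to\theta$. Then $\ker K_E\subseteq\ker K_B$, so $K_B=TK_E$ for a real $T$. As $K_E$ is surjective, the inequality is equivalent to $T\Gamma_E^{\varepsilon_k}T^{\mathsf T}\preceq\Gamma_B^{\varepsilon_k}\#_{\theta_k}\bar\Gamma_B^{\varepsilon_k}$. For any $c>0$ and large $k$, monotonicity gives
$$T\Gamma_ET^{\mathsf T}\preceq(\Gamma_B+cI)\#_{\theta_k}(\bar\Gamma_B+cI).$$
Letting $k\to\infty$ and then $c\downarrow0$ gives $\theta\in\Theta$, a contradiction.

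Fix $\varepsilon$ such that (15) holds and the background has fewer than $N_A$ photons per use.

*Choice of directions.* By (15) and compactness,
$$\min_\theta\max_\Xi\operatorname{Tr}\Xi\,\big(F_B(\theta)-F_E(0)\big)>0,$$
where $\Xi$ ranges over $d\times d$ density matrices. The objective is convex in $\theta$ and linear in $\Xi$. By the minimax theorem, one $\Xi=\sum_{l=1}^dz_lz_l^\dagger$, with $z_l\in\mathbb C^d$, works for all $\theta$. Put $\psi_Y(\theta)=\operatorname{Tr}\Xi F_Y(\theta)$. By continuity, there is $0<\kappa\le\frac12$ such that
$$\min_{0\le\theta\le1}\psi_B(\theta)>\psi_E(\kappa). \tag{16}$$

*Exponential perturbations.* For a square-integrable function $\varphi$ of the input, let $\delta_Y(\varphi)=\mathbb E[\varphi(X)\rho_Y^X]$. For $z\in\mathbb C^d$, let
$$\varphi_z(x)=\exp\big(z^{\mathsf T}x/\varepsilon-z^{\mathsf T}z/2\varepsilon\big).$$
We claim that $\delta=\delta_Y(\varphi_z)$ satisfies, in the eigenbasis of $\rho_Y$,
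$$\sum_{i,j}|\delta_{ij}|^2p_i^{-\theta}p_j^{\theta-1}=\exp\big(z^\dagger F_Y(\theta)z\big),\qquad0\le\theta\le1. \tag{17}$$

The left-hand side is the squared norm of the functional $Z\mapsto\operatorname{Tr}(\delta^\dagger Z)$ with respect to $Q^\theta_{\rho_Y}$. By (F3), it can be computed on Weyl polynomials. Let $e(\xi)$ and $G=G(\theta)$ refer to $\rho_Y$. A Gaussian integral gives
$$\operatorname{Tr}\big(\delta^\dagger e(\xi)\big)=\exp(iz^\dagger K_Y^{\mathsf T}\xi).$$
By (11), the operators $e(\xi)$ have the same inner products as the exponential vectors in the symmetric Fock space over the inner product $\xi^\dagger G\zeta$. Exponential vectors with real $\xi$ span a dense subspace, since an entire function that vanishes on real arguments is zero. The functional is therefore represented by the exponential vector of $-iG^{-1}K_Yz$. Its squared norm is the right-hand side of (17).

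Now take $n=kd$ uses with an i.i.d. background. Let $\varphi$ be the product function in which each of $\varphi_{z_1},\dots,\varphi_{z_d}$ acts on $k$ of the uses. For this block, the sum in (17) equals $e^{k\psi_Y(\theta)}$. Write $J_Y(\varphi)=J_{\rho_Y^{\otimes n}}(\delta_Y(\varphi))$.

*Eve's metric.* By Jensen's inequality, $\Lambda(p,q)\ge\int_0^{2\kappa}p^\theta q^{1-\theta}d\theta\ge2\kappa\,p^\kappa q^{1-\kappa}$. Hence
$$J_E(\varphi)\le\frac1{2\kappa}e^{k\psi_E(\kappa)}. \tag{18}$$

*Bob's metric.* We use $\Lambda(p,q)\le\max(p,q)$ and Chernoff's change of measure. For a block of $d$ uses, set $a_{ij}=|\delta_{ij}|^2/p_j$ and $\ell_{ij}=\log(p_j/p_i)$. Then $\sum a_{ij}e^{\theta\ell_{ij}}=e^{\psi_B(\theta)}$.

Let $\theta_*$ minimize $\psi_B$ on $[0,1]$. Under the probability distribution $a_{ij}e^{\theta_*\ell_{ij}-\psi_B(\theta_*)}$, the variable $\ell$ has the finite mean $\psi_B'(\theta_*)$, with a one-sided derivative at the endpoints. If $L$ is a sum of $k$ independent copies of $\ell$, then
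$$J_B(\varphi)\ge e^{k\psi_B(\theta_*)}\;\mathbb E\min\big(e^{-\theta_*L},\,e^{(1-\theta_*)L}\big).$$
The mean of $\ell$ is zero if $0<\theta_*<1$. It is non-negative if $\theta_*=0$, and non-positive if $\theta_*=1$. In each case, the law of large numbers shows that the expectation is at least $e^{-o(k)}$.

With (16) and (18), we conclude that $J_B(\varphi)>J_E(\varphi)$ for large $k$. Fix such a $k$.

*A binary input.* We replace $\varphi$ by a real bounded function of mean zero, using three properties of $J_Y$.

- By the symmetry of $\Lambda$, $J_Y(\varphi)=J_Y(\operatorname{Re}\varphi)+J_Y(\operatorname{Im}\varphi)$.
- For real $\varphi$, $J_Y(\varphi)=J_Y(\varphi-\mathbb E\varphi)+(\mathbb E\varphi)^2$.
- The quadratic form $J_Y$ is continuous on $L^2$. Indeed, $Q_\sigma(Z)\ge|\operatorname{Tr}\sigma Z|^2$ for every state $\sigma$, so (F1) and (10) give $J_Y(\varphi)\le\mathbb E|\varphi|^2$.

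Thus there is a real function $h$ with $|h|\le1$, $\mathbb Eh=0$, and $J_B(h)>J_E(h)$.

Let $U=\pm1$ be uniform, and let $0<b<1$. Given $U$, draw $X^n$ with density $1+bUh$ relative to the background. The conditional outputs lie between $(1-b)\rho_Y^{\otimes n}$ and $(1+b)\rho_Y^{\otimes n}$. By (F1) and (F2),
$$I(U;B^n)\ge\frac{b^2J_B(h)}{2(1+b)},\qquad I(U;E^n)\le\frac{b^2J_E(h)}{2(1-b)}.$$
For small $b$, the first bound exceeds the second. By (2), $C_{\rm coh}>0$.

### B. Converse Proof

Suppose that $\Theta\ne\emptyset$. The Holevo information is an average of relative entropies to the mean state, so Lemma 1 gives statement 3.

Assume statement 3, and consider a sequence of reliable and secret codes with key $K$. Applying it for each value of $(M_0,K)$, we get
$$\begin{aligned}nR_1-o(n)&\le I(M_1;B^n|M_0,K)\le I(M_1;E^n|M_0,K)\\&\le I(M_1;E^n|M_0)+H(K)\le nR_K+o(n).\end{aligned}$$
Taking $R_K=0$ gives statement 1, which completes the equivalence.

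For the region (4), we also have $R_0+R_1\le C_B$, since Bob decodes both messages. In the other direction, statement 3 gives $I(X;E)\ge I(X;B)$ for every finite ensemble. So a random code of any rate below $C_B$ can be decoded by both receivers. Alice uses it to send $M_0$ together with the one-time-pad encryption of $M_1$. This achieves (4) with zero leakage. ∎

## References

[1] U. Pereg, R. Ferrara, and M. R. Bloch, "Key assistance, key agreement, and layered secrecy for bosonic broadcast channels," arXiv:2105.04033.

[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[3] OpenAI, "The entropy photon-number inequality," preprint, github.com/openai/math, 2026.

[4] S. Watanabe, "Private and quantum capacities of more capable and less noisy quantum channels," *Phys. Rev. A*, vol. 85, 012326, 2012.

[5] C. Hirche, C. Rouzé, and D. Stilck França, "On contraction coefficients, partial orders and approximation of capacities for quantum channels," *Quantum*, vol. 6, 862, 2022.

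[6] A. Tikku, M. Berta, and J. M. Renes, "Non-additivity in classical-quantum wiretap channels," *IEEE J. Sel. Areas Inf. Theory*, vol. 1, 2020.

[7] C. Zhu and X. Wang, "Private communication via zero-private-capacity quantum channels," arXiv:2609.10520.

[8] Uthirakalyani G, P. Halder, and D. Elkouss, "Private communication from Pauli channels with no privacy," arXiv:2609.20133.

[9] "Private-capacity superactivation with fully separable discordant inputs," arXiv:2612.15078.

[10] G. Smith, J. A. Smolin, and J. Yard, "Quantum communication with Gaussian channels of zero quantum capacity," *Nature Photonics*, vol. 5, 2011.

[11] F. Kubo and T. Ando, "Means of positive linear operators," *Math. Ann.*, vol. 246, 1980.

[12] C. Weedbrook *et al.*, "Gaussian quantum information," *Rev. Mod. Phys.*, vol. 84, 2012.

[13] A. S. Holevo, "Coding theorems for quantum channels," arXiv:quant-ph/9809023.

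[14] I. Devetak, "The private classical capacity and quantum capacity of a quantum channel," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[15] N. Cai, A. Winter, and R. W. Yeung, "Quantum privacy and quantum wiretap channels," *Probl. Inf. Transm.*, vol. 40, 2004.

[16] A. Winter, "Tight uniform continuity bounds for quantum entropies," *Commun. Math. Phys.*, vol. 347, 2016.

[17] A. Makur and Y. Polyanskiy, "Comparison of channels: Criteria for domination by a symmetric channel," arXiv:1609.06877.

[18] P. Belzig, L. Gao, G. Smith, and P. Wu, "Reverse-type data processing inequality," *Commun. Math. Phys.*, vol. 406, 295, 2025.

[19] C. Zhu and X. Wang, "Quantum incapacity from observable shadows," arXiv:2607.24693.

[20] W. Pusz and S. L. Woronowicz, "Functional calculus for sesquilinear forms and the purification map," *Rep. Math. Phys.*, vol. 8, 1975; A. Uhlmann, "Relative entropy and the Wigner–Yanase–Dyson–Lieb concavity in an interpolation theory," *Commun. Math. Phys.*, vol. 54, 1977.

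[21] P. E. Frenkel, M. Mosonyi, P. Vrana, and M. Weiner, "Error bounds for composite quantum hypothesis testing and a new characterization of the weighted Kubo-Ando geometric means," arXiv:2503.13379.

[22] E. H. Lieb, "Convex trace functions and the Wigner–Yanase–Dyson conjecture," *Adv. Math.*, vol. 11, 1973.
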